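# ON THE SIZE OF THE SOLUTION OF THE CATERER PROBLEM WITH SEVERAL LAUNDRIES

Claude

*Autonomous unpublished manuscript*

## Introduction

Gaddum, Hoffman and Sokolowsky [2] solved Jacobs's caterer problem [1], which has a fast and a slow laundry, for all prices of a new napkin at once. They trace the least laundry bill as a function of the stock of napkins. Over $n$ days this function has $O(n)$ linear pieces, and along it each day's order to the fast laundry only decreases. We determine how much of this survives with $k$ laundries. For fixed $k$, the worst-case number of pieces has exact order $n^{k-1}$. If $k$ may grow with $n$, it is exponential. The proofs do not depend on [1] or [2].

The problem is as follows. On day $j=1,\dots,n$ the caterer needs $r_j\ge0$ napkins. There are $k\ge2$ laundries, with integer times $1\le p_1<\dots<p_k$ (the *timetable* $p$) and prices $c_1\ge\dots\ge c_k\ge0$. A napkin used on day $j$ and sent to laundry $s$ costs $c_s$ and can be used again on day $j+p_s$. Given a stock $X$, a *plan* is an array of orders $z_{sj}$ with

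$$z_{sj}\ge0,\qquad \sum_s z_{sj}\le r_j,\tag{1}$$

$$X+\sum_s\sum_{j\le i-p_s}z_{sj}\ge r_1+\dots+r_i\qquad(i=1,\dots,n).\tag{2}$$

Let $S(X)$ be the least value of $\sum c_sz_{sj}$. It is a convex polygonal function on a half-line, and the caterer minimizes $\lambda X+S(X)$. Let $\Pi(n;p)$ be the largest number of linear pieces of $S$, over all prices and demands. Prefixing days without demand shows that $\Pi$ is non-decreasing in $n$.

**Theorem 1.** *For every timetable, $\Pi(n;p)\le 2^k\binom{2n+k-1}{k-1}$.*

**Theorem 2.** *Let $p_1$ be arbitrary and $p_s=p_1+3^{s-1}$ for $s=2,\dots,k$. If $N$ is a positive integer and $n\ge p_k+2k3^kN$, then $\Pi(n;p)>N^{k-1}$.*

So for each fixed $k$, one fixed timetable attains the order $n^{k-1}$. For instance, laundries taking 1, 4 and 10 days, at prices $3N+1$, $2N+1$ and $0$, give quadratically many pieces for suitable demands. The monotonicity in Corollary 1 of [2] also fails, for every choice of optimal plans.

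**Corollary.** *Fix $k\ge3$ and a timetable as in Theorem 2. For large $n$ there are prices and demands with this property: whichever optimal plan is chosen for each $X$, some order $z_{sj}$ with $s<k$ passes from zero to a positive value $\Omega(n^{k-2})$ times as $X$ increases.*

The last theorem is uniform in $k$.

**Theorem 3.** *For the timetable $p=(1,2,\dots,k)$ and all $2\le k\le n$,*

$$(2n/k)^{k/3200}\le\Pi(n;p)\le(2n/k)^{5k}.$$

*In particular, $k=n$ gives $2^{\Theta(n)}$ pieces.*

The lower bounds apply to any table of the best stock for all $\lambda$, such as (15) of [2], and to any method that traces $S$ piece by piece. They do not apply to a single $\lambda$, which is one linear program. We do not find the exact exponent for every timetable.

For two laundries, Prager [3] gave a transportation formulation, and Szwarc and Posner [4] gave a parametric procedure taking $O(n^2)$ operations. For unrestricted networks, exponentially long cost curves go back to Zadeh [5]; see Carstensen [6] and the survey [9]. We know of no earlier superlinear lower bound on $\Pi$. Theorem 1 is a routine count of path costs. The towers of section 4 are a base-$N$, dual version of the binary counter of Disser and Skutella [7], and a related multiplying device appears in [8]. Those constructions choose arcs, costs and capacities freely. Here every laundry is open every day, at one price and with no capacity limit. The main work is to fit a counter into this rigid system and, for Theorem 2, to spend only one laundry on each digit.

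## 2. The dual problem and the upper bound

Let $R=\sum r_j$, and let $S_0$ be the bill for the prices $c_s-c_k$. Then

$$S(X)=S_0(X)+c_k\max(0,R-X).$$

Indeed, by (2) every plan launders at least $\max(0,R-X)$ napkins. Conversely, we may cancel the orders that return latest until exactly this number remains, and (2) still holds. So $S$ has at most one more piece than $S_0$. From now on $c_k=0$.

Every napkin not sent elsewhere may now go to laundry $k$. Put $t_i=r_{i-p_k+1}+\dots+r_i$, omitting non-positive indices. Eliminating $z_{kj}$ turns (2) into

$$\sum_{s<k}\ \sum_{j=i-p_k+1}^{i-p_s}z_{sj}\ge t_i-X\qquad(i=1,\dots,n).\tag{3}$$

For $k=2$ this is a problem of the form treated in [2]. The dual is to maximize $\sum(t_i-X)w_i-\sum r_jv_j$, subject to $w,v\ge0$ and

$$w_{j+p_s}+\dots+w_{j+p_k-1}-v_j\le c_s\qquad(s<k),$$

where $w_i=0$ for $i>n$. Write $|w|=\sum w_i$. Each slope of $S$ is $-|w|$ at some vertex of the dual polyhedron.

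*Proof of Theorem 1:* Put $u_i=w_1+\dots+w_i$ and $y_j=u_{j+p_k-1}-v_j$. The dual constraints become

$$u_{i-1}-u_i\le0,\qquad y_j-u_{j+p_s-1}\le c_s\quad(s\le k),$$

where $u_0=0$ and $u_i=u_n$ for $i>n$. At a vertex, the tight constraints form a connected graph on $u_0,\dots,u_n,y_1,\dots,y_n$. Otherwise a component not containing $u_0$ could be shifted both ways. A path from $u_0$ to $u_n$ gives $|w|=\sum_{s<k}n_sc_s$, with integers satisfying $\sum|n_s|\le2n$. There are at most $2^{k-1}\binom{2n+k-1}{k-1}$ such integer vectors. Allowing for the one extra piece gives the theorem. ∎

## 3. The demands can select a face

Call $\ell_s=p_k-p_s$ the *length* of laundry $s$. For $\nu\ge\ell_1$, let $P$ be the polytope of non-negative $w\in\mathbb R^\nu$ in which any $\ell_s$ consecutive coordinates have sum at most $c_s$, for each $s<k$.

**Lemma 1.** *Let $Q$ be a non-empty face of $P$, let $f$ be an affine function, and put*

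$$h(Y)=\max_{w\in Q}\{f(w)-Y|w|\}.$$

*For any bounded interval $J$ there are demands for $\nu+p_k$ days, and a number $X_0$, such that $S(X_0+Y)-h(Y)$ is constant on $J$. For $Y\in J$, any maximizer $w$ is an optimal dual solution at $X_0+Y$, when placed on the last $\nu$ rows of (3) with all other multipliers zero.*

*Proof:* Adding a multiple of $|w|$ to $f$ translates $h$, so assume $J\subset[0,\infty)$. Let $\pi(w)$ be the sum of the slacks in the inequalities that cut out $Q$. It vanishes on $Q$ and is positive at all other vertices of $P$. Hence, for large $\kappa$ and all $Y\in J$, maximizing $f-\kappa\pi-Y|w|$ on $P$ gives the same value and maximizers as in the definition of $h$. Write $f-\kappa\pi=\sum\theta_iw_i+\text{const}$, and let $\Theta=\max|\theta_i|$.

Put $\rho_1=\dots=\rho_{p_k}=0$, and define the later $\rho_j$ successively by

$$\rho_{i+1}+\dots+\rho_{i+p_k}=\theta_i\qquad(i=1,\dots,\nu).$$

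Take $M\ge k\Theta+\max|\rho_j|$, $r_j=M+\rho_j$ and $X_0=p_kM$. At $X=X_0+Y$, the first $p_k$ rows of (3) hold automatically, and row $p_k+i$ has right side $\theta_i-Y$.

Ignore for the moment the upper bounds in (1). The variable $z_{sj}$ occurs in row $p_k+i$ exactly when $j-\ell_s\le i<j$. All windows of length $\ell_s$ in $[1,\nu]$ arise in this way, and the truncated windows give redundant dual constraints. So the dual is to maximize $\sum(\theta_i-Y)w_i$ on $P$. Reducing any $z_{sj}>\Theta$ to $\Theta$ preserves (3). Thus some optimal solution obeys the upper bounds after all. ∎

## 4. Ladders and towers

Fix a positive integer $N$. A *ladder of width $\delta$* is a pair of non-increasing sequences $a_0,\dots,a_{2N}$ and $b_0,\dots,b_{2N}$ such that

$$0\le a_i-b_i\le\delta,\qquad a_0=b_0,\qquad a_{2N}=b_{2N},\tag{4}$$

$$a_i=a_{i-1}\quad(i\text{ odd}),\qquad b_i=b_{i-1}\quad(i\text{ even}).\tag{5}$$

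Its *top* is $a_0$, its *bottom* is $a_{2N}$, its *height* is $\mu=a_0-a_{2N}$, and its *opening* is $\sigma=a_N-b_N$. Let $D_i$ be the decrease at step $i$: that of $b$ for odd $i$, and that of $a$ for even $i$. Then

$$a_i-b_i=D_1-D_2+\dots\pm D_i,\qquad 0\le D_i\le\delta,\qquad \sum_{i\text{ odd}}D_i=\sum_{i\text{ even}}D_i=\mu.\tag{6}$$

For $0\le\mu\le N\delta$, the *standard* ladder of height $\mu$ has

$$D_i^*=D^*_{2N+1-i}=\min\{\delta,\ \max(0,\mu-(i-1)\delta)\}\qquad(i=1,\dots,N).$$

It satisfies (4): the alternating sums of a non-increasing sequence in $[0,\delta]$ lie in $[0,\delta]$, and the second half mirrors the first. For $(j-1)\delta\le\mu\le j\delta$, its opening is

$$\sigma^*(\mu)=\begin{cases}\mu-(j-1)\delta&(j\text{ odd}),\\ j\delta-\mu&(j\text{ even}).\end{cases}\tag{7}$$

Thus the opening sweeps across $[0,\delta]$ a total of $N$ times.

A *tower of order $d$* consists of ladders $L_1,\dots,L_d$, where $L_m$ has width $N^{m-1}$. For $m\ge2$, the top and bottom of $L_{m-1}$ must be the numbers $a_N$ and $b_N$ of $L_m$. The top, bottom and height of the tower are those of $L_d$. A tower is *standard* if all its ladders are. Up to a common additive constant, there is one standard tower of each height in $[0,N^d]$.

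**Lemma 2.** *There is a linear function $f_d$ of the decreases in the ladders with these properties. Among towers of order $d$ and height $\mu$, the standard one maximizes $f_d$. The maximum $F_d(\mu)$ is concave, and it is linear on each of $[0,1],\dots,[N^d-1,N^d]$, with $N^d$ different slopes.*

*Proof by induction:* Start with $f_0=0$ and $F_0=0$ on $[0,1]$. Choose $\kappa$ larger than twice the absolute value of every slope of $F_{d-1}$. With $D_i$ referring to $L_d$ and $\delta=N^{d-1}$, put

$$\Gamma=\sum_{i=1}^N i\,(D_i+D_{2N+1-i}),\qquad f_d=f_{d-1}-\kappa\Gamma.$$

Take a tower of height $\mu\in[(j-1)\delta,j\delta]$. Let $\Delta_i=D_i-D_i^*$, and let $\eta$ be the sum of $|\Delta_i|$ over $i\ne j,\,2N+1-j$. Since $\sum\Delta_i=0$,

$$\Gamma-\Gamma^*=\sum_{i=1}^N(i-j)(\Delta_i+\Delta_{2N+1-i})\ge\eta.$$

The inequality holds because both $\Delta$'s are non-positive for $i<j$ and non-negative for $i>j$.

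By (6), the $\Delta_i$ with $i\equiv j\pmod 2$ sum to zero, and $2N+1-j$ has the other parity. So $|\Delta_j|\le\eta$, and therefore $|\sigma-\sigma^*|\le2\eta$. The rest of the tower has height $\sigma$. Hence

$$f_d\le F_{d-1}(\sigma)-\kappa\Gamma\le F_{d-1}(\sigma^*)-\kappa\Gamma^*,$$

and the standard tower attains the right side.

By (7), the slopes of $F_d$ on this interval are $-2\kappa j+(-1)^{j+1}\omega$, where $\omega$ runs through the slopes of $F_{d-1}$. As $|\omega|<\kappa/2$, they are all different, also for different $j$. Concavity holds because the towers form a convex set. ∎

## 5. Going from periodic functions to the polytope

Take an integer $W\ge2$, a set $\mathcal L\subset\{1,\dots,W-1\}$, and numbers $\alpha$ and $e_g$ for $g\in\mathcal L$. Let $K$ consist of the functions $U$ on the integers that have period $W$ and satisfy

$$U(x-1)-U(x)\le\alpha,\tag{8}$$

$$U(x+g)-U(x)\le e_g\qquad(g\in\mathcal L).\tag{9}$$

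A *chain with $T$ steps* is a sequence $U_0\ge U_1\ge\dots\ge U_T$ in $K$. Chains that differ by a common constant are identified. They form a polyhedron.

To these data we attach laundries as follows:

- one of length $W$, at price $\alpha W$;
- one of each length $g\in\mathcal L$, at price $\alpha g+e_g$;
- the slowest, of length $0$, at price $0$.

In both applications these prices increase with the length, as required.

**Lemma 3.** *Let $\mathcal F$ be a non-empty face of the polyhedron of chains. Suppose that*

$$\text{for each }q=1,\dots,T\text{ there is an }x_q\text{ with }U_{q-1}(x_q)=U_q(x_q)\text{ throughout }\mathcal F.\tag{10}$$

*Let $x',x''$ be integers. Then, for some $\nu$ with $W\le\nu<3W(T+1)$, the face $\mathcal F$ is affinely isomorphic to a face $Q$ of $P$, in such a way that*

$$|w|=\alpha\nu-U_0(x')+U_T(x'').$$

*Each coordinate of $w$ is the slack of a fixed inequality (8) in a fixed term of the chain.*

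*Proof:* Choose integers $\tau_0<\dots<\tau_{T+1}$ with successive differences in $[2W,3W)$, such that modulo $W$

$$\tau_0\equiv x',\qquad \tau_q\equiv x_q\quad(1\le q\le T),\qquad \tau_{T+1}\equiv x''+1.$$

Call $[\tau_q,\tau_{q+1})$ block $q$, and put $\nu=\tau_{T+1}-\tau_0-1$. Represent $w$ by a function $\phi$ on the union of the blocks, unique up to a constant:

$$w_i=\alpha+\phi(\tau_0+i)-\phi(\tau_0+i-1).$$

The inequalities of $P$ become (8) and (9) for $\phi$, together with $\phi(x+W)\le\phi(x)$, whenever both arguments are in range.

Require $\phi(x+W)=\phi(x)$ whenever both arguments lie in one block. Then $\phi$ agrees on block $q$ with a unique function $U_q$ of period $W$. Each block has at least $2W$ points. So every inequality (8) or (9) for $U_q$, and every inequality $U_q(x)\le U_{q-1}(x)$, occurs among the inequalities of $P$. Imposing the equalities that define $\mathcal F$ therefore gives a face $Q$ of $P$, which maps injectively into $\mathcal F$.

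Conversely, take a chain in $\mathcal F$ and let $\phi=U_q$ on block $q$. If $x$ is in block $q$ and $x+g$ is in range, then

$$\phi(x+g)\le U_q(x+g)\le\phi(x)+e_g,$$

because the chain decreases. In the same way $\phi(x+W)\le\phi(x)$. Inequality (8) holds inside the blocks. At a boundary $x=\tau_q$ we have $\phi(x)=U_{q-1}(x)$ by (10), so (8) for $\phi$ is just (8) for $U_{q-1}$. Thus the map is onto. The formula for $|w|$ follows by telescoping. ∎

## 6. What remains to be constructed

Suppose a face $\mathcal F$ satisfies (10) and maps affinely onto the towers of order $d$, taken up to a constant. Suppose also that $U_0(x')-U_T(x'')$ differs from the height by a constant. Apply Lemma 3, and take $f=f_d$ in Lemma 1. Up to a linear function,

$$h(Y)=\max_{0\le\mu\le N^d}\{F_d(\mu)+Y\mu\}.$$

By Lemma 2 this function has $N^d+1$ pieces. Number them $0,\dots,N^d$ from the left. On piece $\mu$, the standard tower of height $\mu$ is a maximizer. Taking $J$ with all the breakpoints in its interior, we obtain

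$$\Pi(n;p)>N^d\qquad\text{whenever }n\ge p_k+3W(T+1).\tag{11}$$

We now construct two such faces. The first uses few laundries, and the second has a short period.

## 7. One laundry for each ladder

Define $\varepsilon_0=0$ and $3\varepsilon_m=\varepsilon_{m-1}+N^{m-1}$. This sequence is increasing. Let $K_m$ consist of the functions of period $3^m$ with

$$U(x-3^j)-U(x)\le\varepsilon_{m-j}\qquad(0\le j<m).$$

For $d=k-1$, the set $K_d$ is the set $K$ of section 5 with

$$W=3^d,\qquad \alpha=\varepsilon_d,\qquad e_{W-3^j}=\varepsilon_{d-j}\quad(1\le j<d).$$

Its laundries have exactly the lengths of the timetable in Theorem 2. Their prices are strictly decreasing:

$$c_1=3^d\varepsilon_d,\qquad c_s=(3^d-3^{s-1})\varepsilon_d+\varepsilon_{d-s+1}\quad(2\le s\le k).$$

For $m\ge1$, split a function $U$ of period $3^m$ into three functions of period $3^{m-1}$:

$$U^+(i)=U(3i+1)+\varepsilon_m,\qquad U^0(i)=U(3i),\qquad U^-(i)=U(3i-1)-\varepsilon_m.$$

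The inequalities with $j\ge1$ say that all three lie in $K_{m-1}$. Those with $j=0$ say that

$$U^0(i)\le U^+(i),\qquad U^-(i)\le U^0(i),\qquad U^+(i-1)-U^-(i)\le3\varepsilon_m.\tag{12}$$

Let $\Psi_0=0$, and define $\Psi_m$ by $\Psi_m^+=\Psi_m^0=\Psi_m^-=\Psi_{m-1}$. Induction with (12) gives three facts:

- $\Psi_m\in K_m$;
- $\max_x\{\Psi_m(x-1)-\Psi_m(x)\}=\varepsilon_m$;
- the functions $\Psi_m+\text{const}$ form a face of $K_m$.

For the last fact, require $U^0$ to lie in the previous face, and impose equality in the first two parts of (12).

Write $\Psi=\Psi_{m-1}$. Let $[a,V,b]$ denote the function with $U^+=\Psi+a$, $U^0=V$ and $U^-=\Psi+b$. By (12), it lies in $K_m$ if and only if

$$V\in K_{m-1},\qquad \Psi+b\le V\le\Psi+a,\qquad a-b\le3\varepsilon_m-\varepsilon_{m-1}=N^{m-1}.\tag{13}$$

We attach a sequence in $K_m$ to each tower of order $m$. Let $(a_i,b_i)$ be its ladder $L_m$. Let $V_0,\dots,V_{T'}$ be the sequence attached to the rest of the tower; for $m=1$ use the two constants $a_N,b_N$. The new sequence is

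$$\begin{aligned}&[a_i,\ \Psi+a_i,\ b_i]&&(0\le i<N),\\&[a_N,\ V_q,\ b_N]&&(0\le q\le T'),\\&[a_i,\ \Psi+b_i,\ b_i]&&(N<i\le2N).\end{aligned}\tag{14}$$

**Lemma 4.** *The sequence (14) is a chain with $2mN+1$ steps, running from $\Psi_m+a_0$ to $\Psi_m+a_{2N}$. These chains form a face of the polyhedron of chains in $K_m$.*

*Proof:* By induction, the $V_q$ decrease from $\Psi+a_N$ to $\Psi+b_N$. So (13) holds for every term, and the first assertion follows.

Now impose these conditions on an arbitrary chain with $2N+T'$ steps:

(a) In every term, $U^+$ and $U^-$ differ from $\Psi$ by constants.

(b) $U^0=U^+$ in the first $N+1$ terms, and $U^0=U^-$ in the last $N+1$ terms. All three agree in the first term and in the last.

(c) Both $U^+$ and $U^-$ stay fixed in the $T'$ middle steps. In the other $2N$ steps they stay fixed alternately, beginning with $U^+$.

(d) If $m\ge2$, the middle $T'+1$ functions $U^0$ form the chain of a tower of order $m-1$.

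Each condition turns some defining inequalities into equalities; for (d) this is the induction hypothesis. So together they define a face, and it contains all the chains (14). Conversely, on this face (13), (b) and (c) show that the constants in (a) form a ladder of width $N^{m-1}$. By (b), the tower in (d) has top $a_N$ and bottom $b_N$. So the chain has the form (14). ∎

*Proof of Theorem 2:* Take $m=d$. The chain determines the tower affinely, (c) gives (10), and $U_0(0)-U_T(0)$ is the height. Finally,

$$3W(T+1)=3^k(2dN+2)\le2k3^kN,$$

so (11) applies. ∎

*Proof of the Corollary:* Use the example above with $N=\lfloor(n-p_k)/(2k3^k)\rfloor\ge3$. Put $\delta=N^{d-1}$ and $\delta'=N^{d-2}$. Let $w^\mu$ be the point of $Q$ given by the standard tower of height $\mu$.

Fix $j\in\{1,\dots,N\}$. We claim that all $w^\mu$ with $(j-1)\delta<\mu<j\delta$ and $\sigma^*(\mu)\ge2\delta'$ have the same support. Their coordinates are slacks in (12) for the terms of (14). Apart from those of the forms $V_0(i)-V_q(i)$ and $V_q(i)-V_{T'}(i)$, these are non-negative affine functions of $\mu$ on $[(j-1)\delta,j\delta]$. Such a function vanishes everywhere or nowhere in the interior.

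For the remaining coordinates, note that the first two and last two decreases of $L_{d-1}$ all equal $\delta'$. So $V_0-V_1$ does not depend on $\mu$, and $V_0-V_q\ge V_0-V_2=\delta'>0$ for $q\ge2$. The other end is symmetric. This proves the claim.

Hence $w^\mu$ and $w^{\mu+1}$ have equal supports for at least $N(\delta-2\delta'-1)\ge N^d-3N^{d-1}$ integers $\mu$. For every integer $\mu\in[0,N^d]$, choose $X_\mu\in X_0+J$ interior to the corresponding piece of $S$.

Take a $\mu$ with equal supports, and let $z,z'$ be optimal plans at $X_\mu,X_{\mu+1}$. Suppose that every order with $s<k$ which is positive in $z'$ is also positive in $z$. Its dual constraint is then tight at $w^\mu$. Also, every row of (3) in the support of $w^\mu$ is in the support of $w^{\mu+1}$, and so is tight for $z'$. By complementary slackness, $w^\mu$ is optimal at $X_{\mu+1}$. This is impossible, since the slope there is $-|w^{\mu+1}|\ne-|w^\mu|$.

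So some order with $s<k$ is zero at $X_\mu$ and positive at $X_{\mu+1}$. There are fewer than $kn$ such orders. One of them is therefore switched on at least $(N^d-3N^{d-1})/(kn)=\Omega(n^{k-2})$ times. ∎

## 8. Running all the ladders at once

We now represent a tower of order $d$ by $\beta=6d+2$ quantities depending on $q=0,\dots,N$. List them in the order $E_0,G_0$, followed by $A_m,B_m,A'_m,B'_m,E_m,G_m$ for $m=1,\dots,d$. In this order, call them $\xi_1,\dots,\xi_\beta$.

Let $(A_m,B_m)=(a_q,b_q)$ and $(A'_m,B'_m)=(a_{N+q},b_{N+q})$, taken from $L_m$. Let $E_m,G_m$ be the top and bottom of $L_m$, and let $E_0,G_0$ be the numbers $a_N,b_N$ of $L_1$. All these quantities are non-increasing in $q$, and

$$\begin{gathered}E_m\ge A_m\ge E_{m-1}\ge A'_m\ge G_m,\qquad E_m\ge B_m\ge G_{m-1}\ge B'_m\ge G_m,\\0\le A_m-B_m\le N^{m-1},\qquad 0\le A'_m-B'_m\le N^{m-1}.\end{gathered}\tag{15}$$

Conversely, non-increasing quantities satisfying (15) come from a tower exactly when the following equalities hold:

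(e) All $E_m$ and $G_m$ are constant in $q$.

(f) Each of $A_m,B_m,A'_m,B'_m$ equals its left neighbor in the first line of (15) at $q=0$, and its right neighbor at $q=N$.

(g) The alternate steps prescribed by (5) are zero.

Put $\Lambda=N^d$. Each inequality in (15) has the form

$$\xi_{v'}-\xi_v\le e(v,v'),\qquad\text{with } |v-v'|\le4\text{ and }0\le e(v,v')\le\Lambda.$$

Different inequalities have different ordered pairs $(v,v')$. Call these pairs *arcs*, and add the arcs $(v,v)$ with $e(v,v)=0$.

Give the arc $(v,v')$ the length $g=4v+5v'$, and put $W=9\beta+1$. Any other integer solution of $4u+5u'=g$ has the form $(v+5t,\,v'-4t)$ with $t\ne0$, so $|u-u'|\ge5$. In particular, different arcs have different lengths.

Modulo $W$, the *tails* $-4v$ and the *heads* $5v$, for $1\le v\le\beta$, are all distinct. Put $H=9\beta^2+1$, and define a function $\Phi$ of period $W$ by

$$\Phi(-4v)=-\Lambda(H-4v^2),\qquad \Phi(5v)=\Lambda(H-5v^2),$$

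with $\Phi=0$ on the other residues.

**Lemma 5.** *If the arc $(v,v')$ has length $g$ and $x\not\equiv-4v\pmod W$, then*

$$\Phi(x+g)-\Phi(x)\le\Phi(5v')-\Phi(-4v)-\Lambda.$$

*Proof:* The right side is at least $\Lambda(2H-9\beta^2-1)=\Lambda H$. If $x$ is not a tail, or $x+g$ is not a head, the left side is at most $\Lambda H$.

Otherwise $x\equiv-4u$ and $x+g\equiv5u'$. Then $4u+5u'=g$, since these numbers are congruent and both lie in $[9,9\beta]$. Thus $|u-u'|>|v-v'|$. The identity

$$9(4u^2+5u'^2)=g^2+20(u-u')^2$$

shows that the integer $4u^2+5u'^2$ exceeds $4v^2+5v'^2$. This gives the inequality. ∎

*Proof of Theorem 3:* In section 5, let $\mathcal L$ be the set of lengths of arcs, and take

$$T=N,\qquad \alpha=\Lambda(2H+1),\qquad e_g=\Phi(5v')-\Phi(-4v)+e(v,v').$$

Since $0<e_g<\alpha$, the prices increase with the length.

Given a chain, put $\xi_v(q)=U_q(-4v)-\Phi(-4v)$. For each arc $(v,v)$ and each term of the chain, impose equality in (9) at $x=-4v$. This says that $\xi_v(q)=U_q(5v)-\Phi(5v)$ as well. For any arc $(v,v')$, inequality (9) at $x=-4v$ now reads $\xi_{v'}-\xi_v\le e(v,v')$. So we can also impose (e), (f) and (g), and we obtain a face $\mathcal F$ that maps affinely into the towers.

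To see that the map is onto, take a tower with bottom $0$, so that every $\xi_v(q)$ lies in $[0,\Lambda]$. Put $U_q=\Phi+\xi_v(q)$ at the residues $-4v$ and $5v$, and $U_q=0$ elsewhere. This sequence decreases, and $0\le U_q-\Phi\le\Lambda$. Inequality (8) follows from $|\Phi|\le\Lambda H$. Inequality (9) holds at $x\equiv-4v$ by (15), and at every other $x$ by Lemma 5. So the sequence is a chain in $\mathcal F$.

Let $x'$ and $x''$ be the tails belonging to $E_d$ and $G_d$. By (e), condition (10) holds with $x_q=x''$, and $U_0(x')-U_N(x'')$ is the height plus a constant. So (11) applies.

Give the laundry of length $\ell$ the time $W+1-\ell$. These times include $1$ and are at most $W+1=54d+20$. If $k\ge54d+20$, give each missing time in $\{1,\dots,k\}$ the price of the nearest faster laundry. This does not change $S$. For $N\ge2$ we have

$$W+1+3W(N+1)\le7WN\le511dN.$$

Therefore

$$\Pi(n;1,\dots,k)>N^d\qquad\text{if } N\ge2,\quad k\ge74d,\quad n\ge511dN.$$

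If $k\ge1600$, take $d=\lfloor k/1600\rfloor\ge k/3200$ and $N=\lceil2n/k\rceil\le3n/k$. The three conditions hold, and the lower bound follows.

If $k<1600$, take $c_1=1$, all other prices zero, and $r_j=n+j$. Only the first two laundries matter, and (3) gives

$$S(X)=\sum_{i=2}^n\max(0,\,r_{i-1}+r_i-X)\qquad(X\ge2n).$$

This function has $n$ pieces, and $n\ge(2n/k)^{k/3200}$.

Finally, for $k\le n$, Theorem 1 gives

$$\Pi(n;p)\le2^k\binom{3n}{k}\le(6en/k)^k\le(2n/k)^{5k}.\qquad∎$$
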